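# A Dimension Hierarchy for Integer Programming in the Arithmetic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $d\ge1$, deciding whether a simplex in $\mathbb R^{d+1}$ with $s$-bit coefficients contains an integer point takes $\Omega(\log\log s)$ steps in the worst case, in a model where addition, subtraction, multiplication, integer division, comparison, the extended gcd, and the solution of any bounded integer program in $d$ variables are one step each. For $d\ge2$, $O(\log s)$ such steps suffice. In particular, no bounded number of arithmetic operations and gcd computations solves 2-variable integer programming. The same holds for the Frobenius number of three integers.

## 1 Introduction

Integer programs with a fixed number of variables can be solved in polynomial time [13], by methods that descend from Euclid's algorithm. Eisenbrand and Rote [7] set out to show that the problem with two variables is no harder than computing a greatest common divisor. For a fixed number of constraints they matched the classical running times for the gcd. Eisenbrand [5] did the same, counting arithmetic operations, in every fixed dimension.

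Equal upper bounds leave open whether the problems reduce to one another. The algorithm of [7] interrupts Euclid's algorithm at an intermediate remainder. Would a few gcds and Bézout coefficients do instead? Lenstra's algorithm [13] passes to a few programs with one variable fewer, but only after a lattice reduction in the full dimension. Can that step also be delegated to a few programs of lower dimension?

We answer both questions negatively in the arithmetic model. Even with unit-cost extended gcds and a unit-cost oracle for $d$-variable integer programs, feasibility in $d+1$ variables needs $\Omega(\log\log s)$ steps on $s$-bit inputs (Theorem 1). The oracle may be asked about any program whose coefficients the algorithm has computed, and the length of the numbers is not limited.

The same bound holds for knapsack equations and Frobenius numbers with $d+2$ coins, and for Dirichlet approximation of $d$ numbers (Theorem 2). Hence no finite formula built from $+,-,\times$, integer division, gcds, modular inverses and case distinctions gives the Frobenius number of three integers. All these results count steps. They say nothing about bit complexity.

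**Previous work.** The table compares our bounds with earlier ones. In every line, $+,-,\times$, integer division and comparison have unit cost, and the numbers of variables and constraints are fixed.

| Problem | Further unit-cost operations | Steps |
|---|---|---|
| Coprimality [15] | none | $\Omega(\log\log s)$ |
| Coprimality [4] | none | $\Omega(\sqrt{\log s})$ infinitely often |
| Integer programming [5] | none | $O(s)$ |
| 2 variables (Theorem 1) | extended gcd | $\Omega(\log\log s)$ |
| $d+1$ variables (Theorem 1) | extended gcd, $d$-variable programs | $\Omega(\log\log s)$ |
| Integer programming (Theorem 3) | extended gcd, 2-variable programs | $O(\log s)$ |

The first two bounds carry over to integer programming because it contains the gcd, so they give nothing once the gcd is free. On the algorithmic side, planar programs with $m$ constraints need only $O(m+s)$ operations [6]. They are NC-equivalent to computing the entire Euclidean remainder sequence [19].

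The closest result to ours concerns polynomials. Their gcd and Bézout coefficients have piecewise arithmetic circuits of polynomial size and constant depth [1], whereas their remainder sequences and Padé approximants do not [9]. This is an analogue of our case $d=1$, proved by different means, and it does not separate higher dimensions. For the Frobenius number of three integers, Curtis [3] excluded formulas that select among finitely many polynomials.

**Outline of the method.** As in [15], an adversary maintains a parametrized family of inputs on which the algorithm follows a single path. The inputs depend on a large, highly divisible integer $z$. Lattice reduction over $\mathbb Z$ then splits into a reduction over polynomials in $z$ and a *residual* problem that does not involve $z$ (compare [2]). We keep the residual problem of the input unbounded, while making that of each oracle call bounded and hence trivial.

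A dimension count makes this possible. A lattice of rank $k\le d$ has $\binom k2$ off-diagonal coordinates in triangular form, and the input has $\binom{d+1}2$. So some deformation of the input is invisible to the smaller lattice. Proposition 2 uses this deformation to find a pole of the residual problem of the input at which the oracle calls have none. Lemma 5 then restores all the degrees of freedom, and the argument repeats.

**Complexity model.** A *$d$-algorithm* is a computation tree with integer registers, which initially hold the input and the constants $0$ and $1$. A step is one of the following.

- An operation $a+b$, $a-b$, $ab$ or $\lfloor a/b\rfloor$ (with $\lfloor a/0\rfloor=0$), or a branch on the sign of a register.
- An extended gcd. It returns $\gcd(a,b)=ua+vb$ together with $u$ and $v$, where $0\le u<|b|/\gcd(a,b)$ if $b\neq0$, and $(u,v)=(\operatorname{sign}a,0)$ otherwise.
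- An oracle call. It returns the lexicographically largest optimal solution of
$$\max\{\,c^{\mathrm T}x \mid Ax\le b,\ \|x\|_\infty\le N,\ x\in\mathbb Z^d\,\},\tag{1}$$
or reports infeasibility. All data are registers, and the number of constraints is arbitrary.

The box in (1) is harmless, since $N$ can be a fixed power of the largest coefficient [18]. Each input size may have its own tree. We also allow parallel steps: an algorithm of *width* $W$ executes, in each *round*, up to $W$ steps whose operands come from earlier rounds.

## 2 Preliminaries

We fix $d$ and put $n=d+1$. Hidden constants depend only on $d$. We write $e_i$ for unit vectors, $E_{ij}$ for matrix units, and $x^\lambda=\operatorname{diag}(x^{\lambda_1},x^{\lambda_2},\dots)$. Throughout, $t=1/z$. Rational functions of $z$ are expanded as Laurent series in $t$, and $O(t^j)$ denotes a series of order at least $j$. For a matrix $U$ of polynomials in $z$, $U(0)$ is its value at $z=0$.

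The *size* of a rational number, or of a rational function over $\mathbb Q$ in a bounded number of variables, is the length of its dense binary encoding. Exponents count in unary. By *poly* we mean a quantity $B^{O(1)}$, where $B\ge2$ is the total size of the given data.

Field operations, substitutions, Laurent coefficients of poly order and determinants of poly order all have poly size. A nonzero polynomial of degree $D$ does not vanish identically on a grid with more than $D$ values per coordinate. Thus points that avoid given hypersurfaces can be chosen of poly size.

### 2.1 Lattices over Polynomial Rings

Let $\Bbbk$ be a field and $G$ a matrix over $\Bbbk((t))$ with $k$ independent columns. The degree of a vector is the largest degree in $z$ of its entries.

**Lemma 1 (Mahler [14]).** *There are $U\in GL_k(\Bbbk[z])$, integers $\nu_1\le\dots\le\nu_k$ and a matrix $G_0$ of rank $k$ over $\Bbbk$ such that*
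$$GU=(G_0+O(t))\,z^{\nu}.\tag{2}$$
*The $\nu_j$ are the successive minima of $\deg Gy$ on $\Bbbk[z]^k$, and any independent vectors attaining them can serve as the columns of $U$.*

The columns of $U$ can thus be taken from bases of the solution spaces of linear systems of poly order. So $U$ has poly size whenever the entries of $G$ are rational functions as above.

We call $G$ *balanced* if $\nu_1=\nu_k$. In that case we may replace $U$ by $UU(0)^{-1}$, so that $U(0)=I$ and $\det U=1$. Multiplying $G$ from the left by a matrix invertible over $\Bbbk[[t]]$ does not change $\nu$. The next lemma is the standard criterion for a Birkhoff factorization (see [17, Chap. 8]).

**Lemma 2.** *Let $A$ be an integral domain and let $M\in SL_k(A((t)))$, with $M$ and $M^{-1}$ of degree at most $D$. Let $T(M)$ be the matrix of the map that sends a polynomial vector $y$ of degree at most $D$ to the polynomial part of $My$. Then $M$ is balanced if and only if $T(M)$ has full column rank. In that case there is a unique polynomial matrix $U$ with $MU=I+O(t)$. It has determinant $1$, and its coefficients lie in $A[1/\tau]$ for every nonzero maximal minor $\tau$ of $T(M)$.*

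*Proof.* Since $\sum\nu_j=0$, the matrix $M$ is unbalanced exactly if $My=O(t)$ for a polynomial vector $y\ne0$. Such a $y$ has degree less than $D$. In the balanced case Lemma 1 provides $U$, and $\det U$ is a polynomial of the form $1+O(t)$. The $j$-th column of $U$ has degree at most $D$ and solves $T(M)y=e_j$. Apply Cramer's rule. $\square$

### 2.2 Four Basic Tasks

We replace the oracle by simpler *tasks* with rational arguments. A task may have several admissible answers.

- **Floor**$(x)$ returns $\lfloor x\rfloor$.
- **Bézout**$(p,q)$, for $(p,q)\ne0$, returns a matrix in $SL_2(\mathbb Z)$ whose first column is proportional to $(p,q)^{\mathrm T}$.
- **Root**$(x,j)$, for $x>0$ and $1\le j\le d$, returns a rational $\rho>0$ with $x/2\le\rho^j\le2x$.
- **Short**$(G)$, for a matrix with at most $d$ rows and independent columns, returns an integer vector $y\neq0$ that minimizes $\|Gy\|_2$ up to a factor $2$.

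A *stage* is a set of field operations, sign tests and tasks whose arguments are already known.

With $O(1)$ Bézout tasks we can triangularize a matrix of bounded dimensions by unimodular operations. This lets us find a basis of the integer points of a subspace, extend it to a basis of $\mathbb Z^k$, and parametrize the integer points of a hyperplane.

We can also run the Korkine–Zolotarev recursion with Short: find a short vector, make it primitive, project, recurse, and size-reduce. Minkowski's theorem in the plane shows that the Gram–Schmidt vectors then satisfy $\|b_i^*\|=O(\|b_{i+1}^*\|)$. Hence the basis is *reduced*, in the sense that $\prod\|b_i\|$ is at most a constant times the determinant. By Cramer's rule,
$$y=\textstyle\sum x_ib_i\quad\Longrightarrow\quad |x_i|=O(\|y\|/\|b_i\|).\tag{3}$$

The following simulation uses the sliding objective function of [7, 5].

**Proposition 1.** *A program (1) with $m$ constraints, counting those of the box, can be solved in $O(1)$ stages of $m^{O(1)}$ steps, whichever admissible answers the tasks return.*

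*Proof.* We use induction on the number $k\le d$ of variables, the case $k=0$ being trivial. Maxima are found by making all pairwise comparisons in one stage. Replace $c$ by $M^kc+(M^{k-1},\dots,M,1)^{\mathrm T}$, where $M$ is a large fixed power of $2$ plus the largest absolute value in the data. Then $c$ separates the vertices of the polytope, and its unique integer optimum is the required one.

It suffices to find $m^{O(1)}$ rational hyperplanes, one of which contains the optimum. This is immediate if the polytope is not full-dimensional. Otherwise it is covered by the full-dimensional simplices spanned by its vertices, which we treat in parallel.

Let such a simplex $P$ have best vertex $v$ and edges $w_1,\dots,w_k$ leaving $v$. Put $\ell_i=-c^{\mathrm T}w_i>0$. For $0<\ell\le\ell_{\max}=\max\ell_i$ define
$$P_\ell=\{\,x\in P\mid c^{\mathrm T}(v-x)\le\ell\,\},\qquad \|y\|_\ell=\max_i\ \min(1,\ell/\ell_i)\,|w_i^{\mathrm T}y| .$$
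The set $P_\ell-v$ contains the simplex spanned by $0$ and the vectors $\min(1,\ell/\ell_i)w_i$, and it lies in twice this simplex. So $P_\ell$ has width at least $\|y\|_\ell$ along $y$, and $|y^{\mathrm T}(x-v)|\le2\|y\|_\ell$ on $P_\ell$.

By the flatness theorem (see [12]) there is an integer constant $\varphi$ such that a convex body of width at least $\varphi$ along all nonzero integer vectors contains an integer point. Let $\ell(y)$ be the largest $\ell\le\ell_{\max}$ with $\|y\|_\ell\le\varphi$. It takes $O(1)$ steps to compute. Let $y^*$ maximize $\ell(y)$ over $\mathbb Z^k\setminus0$, and put $\ell^*=\ell(y^*)$. Either $P_{\ell^*}=P$, or $\|y\|_{\ell^*}\ge\varphi$ for all integer $y\neq0$ and $P_{\ell^*}$ contains an integer point. In both cases the best integer point of $P$, if there is one, satisfies $|y^{*\mathrm T}(x-v)|\le2\varphi$. This gives $O(1)$ hyperplanes.

It remains to find a maximizer. Let $\Lambda$ be a sublattice of rank $j$ that contains one, initially $\mathbb Z^k$. In a basis of $\Lambda$ we have $\|y\|_\ell=\varphi\|G_\ell x\|_\infty$, where $G_\ell$ is a fixed $k\times j$ matrix with its rows scaled by $\min(1,\ell/\ell_i)$. Let $D(\ell)$ be the largest absolute value of a $j\times j$ minor of $G_\ell$. If $D(\ell)\le j^{-j}$, then $\|G_\ell x\|_\infty\le1$ for some integer $x\ne0$. Indeed, Minkowski's theorem makes the rows of the largest minor at most $1/j$ in absolute value, and Cramer's rule bounds the other rows.

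If $D(\ell_{\max})\le j^{-j}$, take $\ell=\ell_{\max}$. Otherwise the least solution of $D(\ell)=j^{-j}$ is a root, of order at most $j$, of one of $O(1)$ known numbers. Since $D(\ell/4)\ge4^{-j}D(\ell)$, halving the answers of Root and testing them gives an $\ell\le \ell_{\max}$ with $(4j)^{-j}\le D(\ell)\le j^{-j}$.

Now compute a reduced basis of $G_\ell\mathbb Z^j$. Record the vectors of $\Lambda$ whose coefficients in it are below a suitable constant. Delete the longest basis vector and repeat with the smaller lattice.

If $\ell=\ell_{\max}$, a vector that is shortest in the maximum norm is a maximizer, and it is recorded by (3). Otherwise a maximizer in $\Lambda$ has $\|G_\ell x\|_\infty\le1$, and $\prod\|b_i\|\ge D(\ell)=\Omega(1)$. If the longest $b_i$ exceeds a large constant, then its coefficient vanishes by (3), and the maximizer survives. If not, all $\|b_i\|$ are $\Omega(1)$, and the maximizer is recorded. So the best recorded vector is a maximizer. $\square$

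## 3 Families of Inputs

The hard instances come from approximating a linear form. For $\alpha\in\mathbb Q^d$ and a rational $Q\ge1$, put
$$L=\begin{pmatrix}Q^d&Q^d\alpha^{\mathrm T}\\0&Q^{-1}I\end{pmatrix},\qquad S=\{\,x\in\mathbb R^n\mid x_i\ge-1,\ \textstyle\sum x_i\le1\,\}.$$
An *input* is a tuple of integers $(q,q\alpha,qQ)$ with $q>0$.

**Problem 1.** Given an input, decide whether $L(x+e_1/2)\in S$ for some $x\in\mathbb Z^n$.

### 3.1 Domains

Let $\delta$ be an indeterminate, $g$ an $n\times n$ matrix of indeterminates, and $F=\mathbb Q(\delta,g)$. Let $\operatorname{ord}f$ be the order of $f\in F$ at $\delta=0$, and let $\mathcal O=\{f\mid\operatorname{ord}f\ge0\}$. This is a discrete valuation ring.

A *domain* is given by a rational box $0<\delta<\varepsilon$, $\|g-g_0\|_\infty<\varepsilon$ with $\varepsilon\le1$, a list of functions $f_i\in F$ that are defined on the box, and an exponent $N\ge1$. It consists of all $(\delta,g,z)$ such that $(\delta,g)$ is a rational point of the box and
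$$z\in\mathbb Z,\qquad z\ge(2H)^N,\qquad z f_i(\delta,g)\in\mathbb Z\ \text{ for all } i.$$
Here $H$ is the largest absolute value of a numerator or denominator in $(\delta,g)$. Every rational point of the box admits a $z$ of poly size, and all positive multiples of it. A *restriction* shrinks the box, extends the list and increases $N$.

**Lemma 3.** *Let a domain, a rational $\eta>0$ and finitely many nonzero $f\in F(z)$ be given. There is a restriction of poly size on which each $f$ is defined and the following hold, with rational constants of poly size.*

*(a) If $f$ has leading term $f_0z^j$, then $f=c\,\delta^{\operatorname{ord}f_0}z^j(1+\vartheta)$ with a constant $c\ne0$ and $|\vartheta|\le\eta$.*

*(b) If $f=f_0+O(t)$ with $f_0\in\mathcal O$, then $f$ stays within $\eta$ of a constant, which is $0$ if $f_0=0$.*

*(c) If $f\in zF[z]$, then the values of $f$ are even integers.*

*Proof.* Write each $f$ as a quotient of polynomials in $\delta,g,z$. Their leading coefficients in $z$ have the form $\delta^i(p(g)+\delta q(\delta,g))$ with $p\ne0$. Move the center $g_0$ to a point of the box, of poly size, where no $p$ vanishes. Then choose $\varepsilon=2^{-\mathrm{poly}}$ so that each $p+\delta q$ is as close to $p(g_0)$ as required. The ratios of the other coefficients to the leading ones are at most $(2H)^{\mathrm{poly}}$, so a poly exponent $N$ makes them negligible against $z$. This gives (a) and (b). For (c), apply (a) to the coefficients of $f$ and add their halves to the list. $\square$

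### 3.2 Families and Moves

A *family of type* $\lambda\in\mathbb Z^n$ consists of a domain, functions in $F(z)$ whose values on the domain are inputs, and a matrix $V$ over $F(z)$. The values of $V$ must lie in $SL_n(\mathbb Z)$ and be congruent to $I$ modulo $2$. We require that
$$LV=K\,\delta^{-\lambda}g,\qquad K=K_0+O(t),\quad K_0\in GL_n(\mathcal O).\tag{4}$$
The matrix $\delta^{-\lambda}g$ is the residual problem. We need three types:
$$\omega=(d,-1,\dots,-1),\qquad\theta=(1,0,\dots,0,-1),\qquad\mu=\big(2(n+1-2i)\big)_{i=1}^n .$$

The inputs with $q=z$, $Q=1/\delta$ and $\alpha_j=g_{1,j+1}/g_{11}$ form, on a suitable domain, a family of type $\omega$ and constant size, with $V=I$. Indeed, $L=\delta^{-\omega}pg$ for a matrix $p\in GL_n(\mathbb Q(g))$ with first row $e_1^{\mathrm T}/g_{11}$, and so $K=\delta^{-\omega}p\,\delta^{\omega}\in GL_n(\mathcal O)$.

A *subfamily* is a family whose inputs arise by a substitution $\sigma$ for $\delta,g,z$ that maps the new domain into the old one. Whatever holds at all points of a family is inherited by its subfamilies.

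A *move* from $\lambda$ to $\lambda'$ consists of an integer $e\ge1$ and a matrix $h$ over $\mathbb Q(\delta,t)$, defined and invertible at $\delta=t=0$, such that
$$t^{-e\lambda}hU=\kappa\,\delta^{-\lambda'}+O(t)\tag{5}$$
for some $U\in SL_n(\mathbb Q(\delta)[z])$ with $U(0)=I$ and some $\kappa\in GL_n(\mathcal O)$. The matrix $U$ counts towards the size of the move.

A move defines a field embedding $\sigma_0\colon F\to F(z)$ by $\delta\mapsto t^e$, $g\mapsto hg$. It sends $\delta^i(p(g)+\delta q)$ to $t^{ei}(p(h|_{t=0}\,g)+O(t))$. Therefore
$$\sigma_0f\in t^{\,e\operatorname{ord}f}\,\mathcal O[[t]]^\times\qquad\text{for all nonzero } f\in F.\tag{6}$$

**Lemma 4.** *Let a family of type $\lambda$, a move from $\lambda$ to $\lambda'$, an exponent $D\ge1$ and finitely many nonzero $f\in F(z)$ be given. There is a subfamily of type $\lambda'$ and poly size such that $Z=\sigma z$ is a monic polynomial in $z$ and the following hold for each given $f$.*

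*(a) If $f$ has leading term $f_0z^j$, then $\sigma f=Z^j\sigma_0(f_0)(1+O(t^D))$. If $j<0$, then $\sigma f=O(t^D)$.*

*(b) If $f\in F$, then the value of $\sigma f$ at $z=0$ lies in $\mathbb Q\cup\{\infty\}$.*

*Proof.* Add the inputs and the nonzero entries of $V$, $K_0$ and $K-K_0$ to the given functions. We substitute
$$\delta\mapsto t^e,\qquad g\mapsto hg+t^a\Gamma,\qquad z\mapsto Z,$$
with a large poly exponent $a\ge D$ and an integer matrix $\Gamma$.

For (b), write a numerator or denominator as $\sum\delta^ip_{il}(g)$, where $p_{il}$ is homogeneous of degree $l$. Take the nonzero term with the largest $l$, and among those the largest $i$. Choose $\Gamma$ so that $p_{il}(\Gamma)\neq0$ for all these terms. If $a$ exceeds the degree of $h$ in $t$, and $e$ times each degree in $\delta$, then the substituted polynomial is asymptotic to $p_{il}(\Gamma)\,t^{ei+al}$ as $t\to\infty$. This proves (b).

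Let $Q_i\in F[z]$ be the monic denominator of $\sigma f_i$, where $f_i$ runs through the list of the old domain. Put $Z=z^b\prod Q_i$. For a polynomial $p\in\mathbb Q[\delta,g]$ we have $\sigma p=\sigma_0(p)(1+O(t^a))$, whose order is poly by (6). So for a large poly exponent $b$ the highest power of $Z$ dominates in each numerator and denominator, and (a) follows.

The new domain has a small box with center $h(0,0)^{-1}g_0$. Since $t<\delta$ on every domain, $(\sigma\delta,\sigma g)$ then lies in the old box. By Lemma 3 we can make $Z$ and all $Z\sigma f_i$ integers, with $Z\ge z^b/2$. The numerators and denominators of the values of $\sigma\delta$ and $\sigma g$ are at most $z^{\mathrm{poly}}$, with an exponent independent of $b$. So for $b$ large enough the image lies in the old domain.

Finally, $\sigma(\delta^{-\lambda}g)=(I+O(t))\,t^{-e\lambda}hg$ for large $a$. With $V'=\sigma(V)\,g^{-1}Ug$, equation (5) gives
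$$\sigma(L)V'=\sigma(K)(\kappa+O(t))\,\delta^{-\lambda'}g .$$
By (a) and (6), $\sigma K$ again has the form required in (4). By Lemma 3(c), the values of $g^{-1}Ug$ on a restriction lie in $SL_n(\mathbb Z)$ and are congruent to $I$ modulo $2$. $\square$

### 3.3 Restoring the Type

**Lemma 5.** *Let $\lambda_1\ge\dots\ge\lambda_n$ be integers with sum $0$. There are moves from $\omega$ to $\lambda$ and from $\theta$ to $\lambda$.*

*Proof.* Put $c_j=\delta^{\lambda_1+\dots+\lambda_{j-1}}\in\mathbb Q[\delta]$, so that $c_1=1$. Let
$$P=t^{-\omega}\Big(I+\sum_{j\ge2}c_jt^{j-1}E_{1j}\Big),\qquad U=I-z\sum_{j<n}\frac{c_j}{c_{j+1}}E_{j+1,j}.$$
The first row of $P$ is $(c_1z^d,c_2z^{d-1},\dots,c_n)$, and its $j$-th row is $te_j^{\mathrm T}$ for $j\geq 2$. Up to $O(t)$, column $j<n$ of $PU$ is $-\delta^{-\lambda_j}e_{j+1}$, and column $n$ is $\delta^{-\lambda_n}e_1$. This is a move from $\omega$ with $e=1$.

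Let $J$ be the nilpotent $d\times d$ Jordan block and put $U_1=\operatorname{diag}(1,I+zJ)$. Then
$$PU_1=\begin{pmatrix}z^d&p\\0&tI+J\end{pmatrix},$$
where the row $p$ has degree at most $d$ in $z$. The Smith form gives $tI+J=A\operatorname{diag}(1,\dots,1,t^d)A'$ with $A,A'\in GL_d(\mathbb Q[t])$. Hence
$$PU_1=\operatorname{diag}(1,A)\;t^{-d\theta}h,\qquad h=\begin{pmatrix}1&t^dp\\0&A'\end{pmatrix}\in GL_n(\mathbb Q[\delta,t]).$$
So $(d,h)$ is a move from $\theta$, with the matrix $U_1^{-1}U$ in (5). $\square$

## 4 Proving the Hierarchy

### 4.1 Hiding from Lattices of Smaller Rank

This is the only place where we use that the oracle has fewer variables than the input.

**Proposition 2.** *Let finitely many matrices $G$ over $F$ be given, each with at most $d$ rows and independent columns. There is a move from $\mu$ to $\theta$, of poly size, with the following property. Whenever $\sigma_0G$ is balanced,*
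$$\sigma_0(G)\,U=z^j(G'+O(t))$$
*for a matrix $U$ over $F[z]$ of poly size with $\det U=1$ and $U(0)=I$, and a matrix $G'$ over $\mathcal O$ whose columns are independent modulo $\delta$.*

*Proof.* We take $e=1$ and obtain $h$ by specializing
$$u=I+\sum_{i<j}\sum_{l\ge1}u_{ijl}\,t^lE_{ij},$$
where the $u_{ijl}$ are indeterminates. Let $A$ be the ring of polynomials in the $u_{ijl}$ over $\mathbb Q(g)$. Define $\sigma_u\colon F\to A((t))$ by $\delta\mapsto t$, $g\mapsto ug$.

*Step 1: a polynomial for each $G$.* Let $G$ have $k$ columns. Row operations over the valuation ring $\mathcal O$ give
$$G=K_G\begin{pmatrix}\delta^{\nu}w\\0\end{pmatrix},$$
where $K_G$ is invertible over $\mathcal O$, $\nu\in\mathbb Z^k$, and $w$ is an upper triangular $k\times k$ matrix over $F$ with unit diagonal. By (6), $\sigma_0G$ is balanced exactly if $t^\nu\sigma_0w$ is. This requires that the mean $\bar\nu$ of the $\nu_i$ is an integer. By Lemma 2 it also requires that $T(M_G)$ has full column rank, where $M_G=t^{-\bar\nu}t^{\nu}\sigma_uw$.

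We discard every $G$ that fails one of these conditions. For each of the others we fix a nonzero maximal minor $\tau\in A$ of $T(M_G)$. It has poly degree and involves only variables $u_{ijl}$ with $l\le\mathrm{poly}$.

*Step 2: the input side.* We show that $M=t^{-\mu}u$ is balanced. Lemma 2 then gives a unique polynomial matrix $U$ with
$$Y=MU=I+tC+t^2C'+\cdots,$$
where $C$ is a matrix of rational functions of the $u_{ijl}$ over $\mathbb Q$. These specialize correctly wherever $M$ stays balanced.

For $m\ge2$ and $q=1+z+\dots+z^{m-1}$ we have
$$\begin{pmatrix}z^m&0\\0&t^m\end{pmatrix}\begin{pmatrix}1&t^m-t^{m-1}\\0&1\end{pmatrix}\begin{pmatrix}1&z-1\\q&z^m\end{pmatrix}=\begin{pmatrix}1&0\\t+\dots+t^m&1\end{pmatrix}.$$
Use this identity with $m=\mu_i$ on each pair of coordinates $(i,n+1-i)$, $i\le n/2$. It gives a balanced specialization of $M$, so $M$ itself is balanced. At this specialization, $C$ has last row $e_1^{\mathrm T}$ and first column $e_n$.

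Now let $b=I+\sum_{1<i<n}(q_iE_{in}-p_iE_{1i})$ with arbitrary rationals $p_i,q_i$. Replacing the specialization $u$ by $t^\mu b\,t^{-\mu}u$ replaces $M$ by $bM$ and $C$ by $bCb^{-1}$. With $p_1=q_n=1$, we obtain $C_{ni}=p_i$ for $i<n$ and $C_{j1}=q_j$ for $j>1$. Consequently $c:=C_{n1}$ is nonzero, and
$$\text{the products } C_{ni}C_{j1},\ i<j,\ \text{are linearly independent over }\mathbb Q(g).\tag{7}$$

Let $\partial$ be a derivation of the fraction field of $A$, acting on series coefficientwise, and write $\partial M=XM$. Then $Y^{-1}\partial Y=Y^{-1}XY+U^{-1}\partial U$. The last term is a polynomial in $z$. Therefore
$$\partial C\ \text{ is the coefficient of $t$ in }\ Y^{-1}XY.\tag{8}$$

Let $x$ be the variable $u_{1nl}$ with $l=\mu_1-\mu_n-1$, and let $\mathbb K$ be the field generated over $\mathbb Q(g)$ by all the other variables. For $\partial_x=\partial/\partial x$ we have $X=zE_{1n}$. So (8) gives $\partial_xC_{ji}=-C_{j1}C_{ni}$ for $j>1$ and $i<n$. In particular $\partial_x(1/c)=1$, and
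$$1/c=x-x_0\ \text{ with } x_0\in\mathbb K,\qquad C_{ni}/c\in\mathbb K\ \ (i<n),\qquad C_{j1}/c\in\mathbb K\ \ (j>1).\tag{9}$$

*Step 3: a deformation that $G$ does not see.* Fix $G$. A strictly upper triangular $n\times n$ matrix $\xi$ over $F$ defines a derivation $D_\xi$ of $F$ by $D_\xi\delta=0$ and $D_\xi g=\xi g$. The condition $D_\xi w=0$ consists of $\binom k2$ homogeneous $F$-linear equations in $\binom n2$ unknowns. Since $k<n$, it has a solution $\xi\ne0$. Scale it by a power of $\delta$ so that $\delta\cdot\delta^{-\mu}\xi\,\delta^{\mu}$ has entries in $\mathcal O$ and a nonzero residue $X_0$ modulo $\delta$.

Then $\operatorname{ord}\xi_{ij}\ge\mu_i-\mu_j-1\ge1$. So $\sigma_u(\xi)u$ is strictly upper triangular with entries in $tA[[t]]$, and $\partial u=\sigma_u(\xi)u$ defines a derivation $\partial$ of $A$ over $\mathbb Q(g)$. We have $\partial\sigma_u=\sigma_uD_\xi$, because both sides agree on $\delta$ and $g$. Hence $\partial$ kills all coefficients of $\sigma_uw$, and
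$$\partial\tau=0 .$$

*Step 4: $\tau$ does not vanish at $x=x_0$.* For the derivation of Step 3, the matrix $X=\sigma_u(\delta^{-\mu}\xi\delta^\mu)=z(X_0+O(t))$ is strictly upper triangular. Thus $e_n^{\mathrm T}X=0$ and $Xe_1=0$, and (8) gives $\partial c=-(CX_0C)_{n1}$. It follows that
$$\partial(x-x_0)=\sum_{i<j}(X_0)_{ij}\,\frac{C_{ni}}c\,\frac{C_{j1}}c .$$
By (7) and (9), this is a nonzero element of $\mathbb K$.

The derivation $\partial$ maps $\mathbb K[x]$ into itself. Write $\tau=(x-x_0)^a\tau_1$ with $\tau_1\in\mathbb K[x]$ and $\tau_1(x_0)\ne0$. From $\partial\tau=0$ we get
$$a\,\tau_1\,\partial(x-x_0)+(x-x_0)\,\partial\tau_1=0 .$$
Setting $x=x_0$ shows that $a=0$.

*Step 5: the move.* By Step 4, each $\tau$ remains a nonzero rational function when $x$ is replaced by $x-1/c$. So we can give the $u_{ijl}$ integer values of poly size, zero for $l>\mathrm{poly}$, at which $M$ is balanced, $c\neq0$, and all these functions are nonzero elements of $\mathbb Q(g)$. From now on $u,M,U,Y,C,C',c$ denote the specialized objects. Put
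$$\beta=(\delta-1)/c,\qquad h=u+\beta\,t^{\mu_1-\mu_n-1}E_{1n}.$$

The specialization of the indeterminates to the coefficients of $h$ maps $A$ to $\mathcal O$ and turns $\sigma_u$ into $\sigma_0$. Since $\beta\equiv-1/c$ modulo $\delta$, it maps each $\tau$ to a unit. By Lemma 2, the specialized $M_G$ satisfies $M_GU_G=I+O(t)$ with $U_G\in SL_k(\mathcal O[z])$. As $\sigma_0K_G$ is invertible over $\mathcal O[[t]]$, the matrix $U_GU_G(0)^{-1}$ has the property claimed for $G$.

It remains to compute the new type. We have $t^{-\mu}h=(I+\beta zE_{1n})M$. Consider
$$t^{-\mu}h\,U\,\big(I-\tfrac\beta\delta zE_{1n}\big)=(I+\beta zE_{1n})\,Y\,\big(I-\tfrac\beta\delta zE_{1n}\big).$$
For $j<n$, its $j$-th column is $e_j+\beta C_{nj}e_1+O(t)$. In particular the first column is $\delta e_1+ty+O(t^2)$, where $y=Ce_1+\beta C'_{n1}e_1$. In the last column the terms in $z$ cancel, leaving $e_n+\beta C_{nn}e_1-(\beta/\delta)y+O(t)$.

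So the product is $\Phi+O(t)$, where $\Phi$ is upper triangular with diagonal $(\delta,1,\dots,1,1/\delta)$. Only the last column of $\Phi$ has poles at $\delta=0$, and they are simple. Hence the least order of a $j\times j$ minor is $-1$ for $1\le j<n$, and $0$ for $j=n$. By the Smith form, $\Phi\,U(0)^{-1}=\kappa\,\delta^{-\theta}\kappa'$ with matrices $\kappa,\kappa'$ over $\mathbb Q(\delta)$ that are defined and invertible at $\delta=0$.

Therefore $h\kappa'^{-1}$ is a move from $\mu$ to $\theta$, with the matrix $\kappa'U(I-\frac\beta\delta zE_{1n})U(0)^{-1}\kappa'^{-1}$ in (5). Passing from $h$ to $h\kappa'^{-1}$ composes $\sigma_0$ with the automorphism $g\mapsto\kappa'^{-1}g$ of $\mathcal O$. This preserves what we proved about the matrices $G$. $\square$

### 4.2 Following the Algorithm

A family *controls* a partial computation if each register is assigned a function in $F(z)$ so that, at every point of the domain, the values form a legal computation on the corresponding input, always along the same path. These functions count towards the size of the family.

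**Proposition 3.** *Let a family of type $\mu$ and size $B$ control a partial computation, and let the next stage have $W$ steps. Then a subfamily of type $\mu$ and size $(B+W)^{O(1)}$ also controls that stage, for suitable admissible answers to the tasks.*

*Proof.* Field operations and sign tests are handled by Lemma 3(a). For the tasks we use induction on the largest number of columns in a task Short, and we pass to restrictions freely.

*Unbalanced tasks.* Suppose that the argument $G$ of a task Short is unbalanced over $F$, with $\nu_1=\dots=\nu_j<\nu_{j+1}$ in (2). We claim that, on a restriction, every $y$ that gives a shortest vector lies in the span of the first $j$ columns of $U$.

At a point of the domain, the coefficients of $U$ and $U^{-1}$ have a common denominator $\Delta\le(2H)^{\mathrm{poly}}$. The same bound holds for the norms of $G_0$ and of a left inverse of it. So $\Delta Ue_1$ is an integer vector whose image has length at most $(2H)^{\mathrm{poly}}z^{\nu_1}$. If an integer vector $y$ is outside the span, then a coordinate of $U^{-1}y$ beyond the $j$-th is at least $1/\Delta$ in absolute value, and $\|Gy\|\ge(2H)^{-\mathrm{poly}}z^{\nu_1+1}$. A large poly exponent $N$ proves the claim.

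Such a task can therefore be answered by computing a basis of the integer points of the span and calling Short with $j$ columns. We *postpone* it. A matrix with one column is balanced, so nothing is postponed in the base case of the induction.

*Preparation.* We first remove the dependence on $z$ from the other tasks, as far as possible.

- For Floor, write the argument as $P+x_0+O(t)$ with $P\in zF[z]$ and $x_0\in F$. By Lemma 3(c) we may subtract $P$.
- For Bézout, scale the argument to coprime polynomials $p,q\in F[z]$. Complete this column to a matrix $U\in SL_2(F[z])$. The matrix $UU(0)^{-1}$ has values in $SL_2(\mathbb Z)$ by Lemma 3(c), and it maps $(p(0),q(0))^{\mathrm T}$ to $(p,q)^{\mathrm T}$. So it suffices to answer the task for $(p(0),q(0))\in F^2$.
- For a balanced task Short, take $U(0)=I$ in (2). Then $U$ has unimodular values, so the task is equivalent to one with argument $\tilde G=G_0+O(t)$.

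Apply Proposition 2 to all these matrices $G_0$. Apply Lemma 4 to the resulting move and to all functions in use, with a large poly exponent $D$. We obtain a subfamily of type $\theta$.

*Answers.* On this subfamily the tasks are settled as follows.

- By Lemma 4(a) and (6), the argument of Floor is now $P'+x_0'+O(t)$ with $P'\in zF[z]$ and $x_0'\in\mathcal O$. By Lemma 3, $P'$ is an integer and the rest stays in an interval of length less than $1$. One sign test then fixes the floor of the rest.
- For Bézout, repeat the preparation. By Lemma 4(b), the resulting pair is proportional to a constant one, which has a constant answer.
- By Lemma 4(a) and (6), the leading coefficient of the argument of Root$(x,j)$ is a unit of $\mathcal O$. So the argument is $cz^i(1+\vartheta)$, with a constant $c>0$ and small $\vartheta$. The substitution $z\mapsto z^{d!}$ maps the domain into itself and preserves (4). After it, $c'z^{i\,d!/j}$ is an admissible answer, for a rational $c'$ close to $c^{1/j}$.
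- For Short, $\sigma_0G_0$ has a left inverse of poly degree. As $D$ is large, Lemma 4(a) gives $\sigma\tilde G=(I+O(t))\,\sigma_0G_0$. If this matrix is unbalanced, we postpone the task. Otherwise, by Proposition 2, the task is equivalent to one with argument $G'+O(t)$, where $G'$ has entries in $\mathcal O$ and a maximal minor that is a unit. By Lemma 3, the least singular value of this argument is at least $2^{-\mathrm{poly}}$ on a restriction. A second application of Lemma 3(b) gives a constant matrix $\bar G$ with $\|(G'+O(t)-\bar G)y\|\le\|\bar Gy\|/3$ for all $y$. A nonzero integer $y$ that minimizes $\|\bar Gy\|$ is then an admissible answer, of poly size.

Finally, return to type $\mu$ by Lemmas 5 and 4. The postponed tasks need $O(1)$ further stages, in which the tasks Short have fewer columns. The induction hypothesis covers these stages. In total, the size has grown polynomially a bounded number of times. $\square$

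### 4.3 Two Indistinguishable Inputs

A primitive vector $y\in\mathbb Z^n$ divides the lattice $L\mathbb Z^n$ into the *layers* $\{\,Lx\mid x\in\mathbb Z^n,\ y^{\mathrm T}x=k\,\}$, $k\in\mathbb Z$. Their *spacing* is the distance between the hyperplanes of consecutive layers.

**Proposition 4.** *For every $R\ge1$ there is a constant $C=C(d,R)$ with the following property. For every $d$-algorithm with $r$ rounds and width $W\ge2$ there are two inputs of size at most $W^{C^{r+1}}$, with matrices $L_0,L_1$, and primitive vectors $y_0,y_1$ such that:*

*(i) The algorithm follows the same path on both inputs. The two values of each register are both zero or have a ratio in $[1/2,2]$.*

*(ii) In both lattices, the layer through the origin contains $d$ independent vectors of length at most $1/R$. The spacings satisfy $R\le\Delta_0\le\Delta_1/R$.*

*(iii) The first coordinate of $y_0$ is even, and that of $y_1$ is odd.*

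*Proof.* Start with the family of type $\omega$ from Section 3.2 and move to type $\mu$. Suppose that a family of size $B$ controls the first few rounds. There are at most $B$ registers, so an oracle call has $B^{O(1)}$ distinct constraints. An extended gcd needs only Bézout and Floor. By Propositions 1 and 3, a subfamily of size $(B+W)^{O(1)}$ controls the next round.

After $r$ rounds, move from $\mu$ to $\theta$ by Proposition 2 with no matrices, and then to $\omega$ by Lemma 5. The size of the family is now at most $W^{C^{r+1}}$ for some constant $C$. It suffices to find two suitable points of poly size in its domain.

By Lemma 3 we may assume that each nonzero register is $c\,\delta^iz^j(1+\vartheta)$ with $|\vartheta|\le1/3$. We may also assume that the operator norms of $K$, $K^{-1}$ and $g$ are at most $R_0=2^{\mathrm{poly}}$. Any two points with the same $\delta$ and $z$ then satisfy (i).

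We choose two matrices $g^{(0)},g^{(1)}$ in the box, with first rows $\gamma_i\,y_i'^{\mathrm T}$, where $\gamma_i>0$ and $y_i'$ is primitive. For $g^{(1)}$ take a first row $p/q$ with $q=\lceil4/\varepsilon\rceil$, $p\in\mathbb Z^n$ and $p_1$ odd. Then $\gamma_1\ge1/q$, and the first coordinate of $y_1'$ is odd.

For $g^{(0)}$ consider first rows $p/q'$ with $q'\ge q$, $p_1$ even and $p_2$ odd. Their primitive vectors have an even first coordinate. The box admits at least $(\varepsilon q'/2)^n$ such rows, and at most $3\varepsilon q'$ of them lie on any one line. Put $T=RR_0^3q$. At most $(2T+1)^n$ lines are spanned by integer vectors of length at most $T$. Since $n\ge2$, some $q'$ of poly size gives a row with $\|y_0'\|>T$. Then $\gamma_0\le R_0/T\le\gamma_1/(RR_0^2)$.

The layers of $\delta^{-\omega}g^{(i)}\mathbb Z^n$ with respect to $y_i'$ have spacing $\delta^{-d}\gamma_i$. The layer through the origin is $\delta g^{(i)}(\mathbb Z^n\cap y_i'^{\perp})$. The factor $K$ changes distances by at most a factor $R_0$. So (ii) holds for a common $\delta=2^{-\mathrm{poly}}$ and a common $z$ of poly size, with $y_i=V^{-\mathrm T}y_i'$ at the respective point. Since $V\equiv I \pmod 2$, (iii) holds as well. $\square$

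**Theorem 1.** *For every $d\ge1$ there is a constant $C$ with the following property. Suppose that a $d$-algorithm with $r$ rounds and width $W\ge2$ decides, for all simplices in $\mathbb R^{d+1}$ given by $d+2$ inequalities with integer coefficients of at most $s$ bits, whether they contain an integer point. Then*
$$s\le W^{C^{r+1}}.$$
*In particular, a sequential $d$-algorithm needs $\Omega(\log\log s)$ steps.*

*Proof.* The inequalities of Problem 1 can be computed in $O(1)$ steps, and their size is linear in that of the input. Apply Proposition 4 to the combined algorithm, with a large constant $R$.

By (iii), there is an $x\in\mathbb Z^n$ with $y_0^{\mathrm T}(x+e_1/2)=0$. Reducing $L_0(x+e_1/2)$ by the short vectors of (ii) gives a point of $L_0(\mathbb Z^n+e_1/2)$ of length at most $n/R$. This point lies in $S$.

On the other hand, $y_1^{\mathrm T}(x+e_1/2)\in\frac12+\mathbb Z$ for all $x\in\mathbb Z^n$. So all points of $L_1(\mathbb Z^n+e_1/2)$ have length at least $R/2$, and none lies in $S$. By (i) the algorithm gives the same answer on both instances. One of them must therefore have size greater than $s$. $\square$

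The bound $\Omega(\log\log s)$ also holds if a step may toss a fair coin and the error probability is at most $1/3$. An algorithm with $r$ steps has $2^r$ sequences of tosses, and these can be run side by side in width $2^r$.

### 4.4 Coins and Simultaneous Approximation

For positive integers $a=(a_1,\dots,a_k)$ with gcd $1$, call an integer *representable* if it equals $a^{\mathrm T}y$ for an integer vector $y\ge0$. The *Frobenius number* $\operatorname{Fr}(a)$ is the largest integer that is not representable.

**Theorem 2.** *The bounds of Theorem 1 also hold for $d$-algorithms that solve any of the following problems on all inputs with $s$-bit numbers.*

*(a) Decide whether an integer is representable by $a_1,\dots,a_{d+2}$.*

*(b) Compute $\operatorname{Fr}(a_1,\dots,a_{d+2})$.*

*(c) Given $\alpha\in\mathbb Q^d$ and an integer $Q\ge1$, find $p\in\mathbb Z^d$ and an integer $1\le q\le Q^d$ with $\|q\alpha-p\|_\infty\le1/Q$.*

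*Proof.* In each case we add $O(1)$ steps to the algorithm and apply Proposition 4 with a large constant $R$.

For (a) and (b) we perturb the simplex in the manner of Paz and Schnorr [16]. Write $P=L^{-1}S=\{x\mid Ax\le b\}$ with integral $A$ and $b>0$. After a unimodular change of variables, the first $n$ rows of $A$ form a nonsingular lower triangular matrix $A_1$. Let $v$ be the vector $e_1/2$ in the new coordinates. Put
$$A'=NA+\begin{pmatrix}0\\I_n\end{pmatrix},\qquad P'=\{\,x\mid A'x\le Nb\,\},$$
where $N$ is a positive multiple of $\det A_1$ so large that $\frac12P\subseteq P'\subseteq2P$. A fixed polynomial in the data will do.

The first $n$ rows of $A'$ have determinant $N^n\det A_1$, and the last $n$ rows have determinant congruent to $1$ modulo $N$. So the maximal minors of $A'$ have gcd $1$. As $P'$ is a simplex, their absolute values form a positive vector $a$ with $a^{\mathrm T}A'=0$. Moreover, $A'\mathbb Z^n$ is the set of all integer vectors orthogonal to $a$. Hence, for real $b'$, the system $A'x\le b'$ has an integer solution exactly if $a^{\mathrm T}\lfloor b'\rfloor$ is representable. With $b'=Nb-A'v$ this decides whether $P'$ meets $\mathbb Z^n+v$. As in Theorem 1, the answer differs on the two inputs, which proves (a).

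The translates of $\rho P'$ are the sets $\{x\mid A'x\le b'\}$ with $a^{\mathrm T}b'=\rho Na^{\mathrm T}b$. So the supremum of all $\rho$ for which some translate misses $\mathbb Z^n$ is
$$\frac{\operatorname{Fr}(a)+\sum a_i}{Na^{\mathrm T}b},$$
which is Kannan's formula [11]. By (i), this quotient differs by a factor of at most $4$ between the two inputs. But it is within a constant factor of the Euclidean covering radius of $L_i\mathbb Z^n$, which lies between $\Delta_i/2$ and $\Delta_i/2+n/R$. This contradicts (ii) and proves (b).

For (c), let $(q,p)$ be the answer for $\alpha$ and $\lfloor Q\rfloor$. The dual lattice vector $L^{-\mathrm T}(q,p)=(q/Q^d,\ Q(p-q\alpha))$ has maximum norm at most $2$. Its inner products with the short vectors of (ii) are integers of absolute value less than $1$, so they vanish. Thus $(q,p)$ is a multiple of $y_i$. Dividing by the gcd and testing the parity of the first coordinate separates the two inputs, contrary to (i). $\square$

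Representability by $d+1$ coins, after eliminating the equation, and Dirichlet approximation of $d-1$ numbers are integer programs in $d$ variables. So problems (a) and (c) form strict hierarchies of their own under reductions with $O(1)$ steps.

### 4.5 An Upper Bound

Repeated planar reduction converges geometrically, a principle used for ternary forms in [8] and for block reduction in [10]. It limits how far Theorem 1 can be improved when $d\ge2$.

**Theorem 3.** *A program of the form (1) with $s$-bit coefficients and any fixed numbers of variables and constraints can be solved by a $2$-algorithm in $O(\log s)$ steps.*

*Proof.* By Proposition 1 it suffices to answer $O(1)$ tasks with arguments of size $O(s)$. Floor and Bézout take $O(1)$ steps. For Root$(x,j)$, repeated squaring and binary search find a power of two $\rho$ with $\rho^j\le x<(2\rho)^j$ in $O(\log s)$ steps. Then $O(1)$ multiplications by $1+1/(2j)$ give an admissible answer.

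For Short, consider a basis $b_1,\dots,b_k$. Put $x_i=\log\|b_i^*\|$ and $\gamma=\max_i(x_i-x_{i+1})$. Let $\Pi$ be the sum, over all $j$, of the excess of $x_1+\dots+x_j$ over the least log-determinant of a sublattice of rank $j$. Then $\Pi\ge0$, and initially $\Pi=O(s)$. The determinant of a sublattice of rank $j$ is at least the product of some $j$ of the $\|b_i^*\|$. Hence $\Pi\le k^3\gamma$ whenever $\gamma\ge0$.

While $\gamma$ exceeds a large constant, take an index $i$ that attains it. Project $b_i,b_{i+1}$ orthogonally to $b_1,\dots,b_{i-1}$. With $O(1)$ planar integer programs, find a vector of the projected lattice that is shortest in the maximum norm, and change $b_i,b_{i+1}$ unimodularly so that it comes first. By Minkowski's theorem, $\Pi$ decreases by at least $\gamma/2-O(1)\ge\max(1,\Pi/(4k^3))$. So the loop ends after $O(\log s)$ iterations.

Size reduction now gives a reduced basis, and by (3) a shortest vector is among $O(1)$ candidates. $\square$

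For $d\ge2$, the number of steps needed to pass from $d$ to $d+1$ variables thus lies between $\Omega(\log\log s)$ and $O(\log s)$. We have not closed this gap.
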